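# Deterministic PAC-Bayes Bounds for Fine-tuning Analytic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization of a fine-tuned network is often explained by its distance from the pre-trained model and its loss under random weight perturbations. PAC-Bayes theory turns these two measurements into a guarantee for the perturbed network. We show that suitable versions of them also certify the unperturbed network, provided its activations extend holomorphically. This covers tanh, GELU, softmax attention and layer normalization, but not ReLU. We perturb the weights by *complex* Gaussian noise of random scale, and charge maximal loss whenever a pre-activation leaves a prescribed region of analyticity. For any clipped convex Lipschitz loss, the test loss is then at most the training average of an upper quantile of the perturbed loss, plus essentially $\sqrt{\sum_i D_i^2/(\sigma_i^2 n)}$. Here $D_i$ and $\sigma_i$ are the distance and noise level of layer $i$. Depth, width and weight norms enter only through the quantile level, which is inverse polynomial in the depth and inverse polylogarithmic in the other two. The proof rests on a comparison between a deep network and its perturbations whose depth dependence is optimal up to logarithms. With real noise the same bound is false, and a factor exponential in the depth is necessary.

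## 1 Introduction

Fine-tuning adapts a large pre-trained model to a task with few labels, so the number of parameters says little about whether the result will generalize. Li and Zhang (2021) proposed two measurements in its place: the distance that each layer travels, and the training loss after Gaussian noise is added to the weights. They used these to design layer-wise constraints and to compare pre-trained models.

Their theorem, however, does not contain the perturbed loss. PAC-Bayes controls the test loss of the *noisy* network, and returning to the deployed network requires stability on *test* inputs. Following Neyshabur et al. (2018), they obtain this stability from a worst-case estimate. The noise level must then shrink with the width and with the product of the layer norms, and the measured stability plays no role. This leaves a basic question open. Can noise stability on the training set, together with distance, certify the fine-tuned network itself?

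In Section 4.1, we give a positive answer for networks with analytic activations, after changing how stability is measured. We use complex noise, and we replace the mean of the perturbed loss by an upper quantile. The resulting bound has the usual PAC-Bayes complexity term, up to an absolute constant.

The reason for using complex noise is as follows. For a binary linear classifier, symmetric noise preserves an error with probability at least $1/2$. A deep network can instead be wrong at its own weights and right at almost every real perturbation of them. Holomorphic functions obey a maximum principle, which limits this behavior. A deep network is not holomorphic everywhere, and a sample reveals only what happens for most perturbations. We show that this partial information suffices, because each layer can move a singularity only slightly closer to the unperturbed weights without being detected.

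In Section 4.2, we derive two consequences for feedforward networks that require no complex arithmetic. In Section 5, we show that complex noise and a depth-dependent quantile are both needed.

Our contributions are the following.

1. We prove that a complex perturbation of an $L$-layer analytic network either leaves the safe region or is essentially no better than the unperturbed network, with probability $\tilde\Omega(1/L)$. This rate is optimal up to logarithms.
2. We deduce a bound for the unperturbed network from training-set measurements, with no depth, width or norm factor in its complexity term.
3. We show that real noise gives a certificate at a cost exponential in the depth, and that an exponential cost is unavoidable.

## 2 Related Work

PAC-Bayes bounds (McAllester, 1999) can be numerically non-vacuous for stochastic networks (Dziugaite and Roy, 2017). Disintegrated versions certify one draw from the posterior rather than its center (Viallard et al., 2024). Langford and Shawe-Taylor (2002) certify the center for linear classifiers, using the symmetry described above. For deep networks, the standard conversion is the worst-case one of Neyshabur et al. (2018), which remains in use (Zhang et al., 2026). Other conversions assume concentration or curvature bounds beyond the training sample (Banerjee et al., 2020; Biggs and Guedj, 2022; Ju et al., 2022).

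Three lines of work use stability on the training set alone. Arora et al. (2018) use random noise, but certify a compressed network. Nagarajan and Kolter (2019) pose the question closest to ours and certify the original ReLU network. Their bound grows with the inverse of the smallest pre-activation. Wei and Ma (2019, 2020) use Jacobian norms or adversarial perturbations of all layers. Their bounds incur width factors when expressed through Frobenius distances.

Analyticity was used by Daniely and Granot (2019), who build unbiased estimators from Taylor series. They obtain sharp width dependence at fixed depth under spectral norm constraints. Lei and Xie (2026) give recent initialization-dependent bounds for shallow networks.

Our tools are classical. The repeated halving in Appendix A is a growth argument of the kind used for Levinson's log-log theorem (Domar, 1957). Proposition 5.2 uses the pole-pushing idea from Runge's theorem. We also use Borell's reverse hypercontractivity. We are not aware of an earlier use of complex weight noise to derandomize PAC-Bayes bounds.

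## 3 Preliminaries

**Problem setup.** We observe $n\ge 8$ independent examples $(x,y)$, with $x$ in a bounded set $\mathcal X$. The weights are $W=(W_1,\dots,W_L)$, where block $W_i$ has $p_i$ entries. The pre-trained weights $W^{(s)}$ are independent of the sample. Fine-tuning may return any point of
$$\mathcal W=\{W:\ \|W_i-W_i^{(s)}\|_F\le D_i\ \text{ for all } i\}.$$
The loss $\ell(\cdot,y)$ is nonnegative, convex, and $2$-Lipschitz in $\|\cdot\|_\infty$. Cross-entropy is an example. So is $(\gamma-\mathrm{mar}(z,y))_+$, where $\mathrm{mar}(z,y)=z_y-\max_{c\ne y}z_c$ is the margin. For a clipping level $C>0$, the test loss is
$$\mathcal L(W)=\mathbb E\min\{\ell(f_W(x),y),C\}.$$

**Analytic networks.** Starting from $h_0=x$, the network computes
$$z_i=P_i(W,h_0,\dots,h_{i-1})\quad(i\le L),\qquad h_i=\psi_i(z_i)\quad(i<L),\qquad f_W(x)=z_L .$$
Each $P_i$ is a polynomial map with real coefficients. Each $\psi_i$ is holomorphic on an open set $\Omega_i\subseteq\mathbb C^{d_i}$ and real at real points. We assume the forward pass is defined on $\mathcal W\times\mathcal X$.

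Fix $\beta\in(0,1]$ and nonempty compact convex *safe sets* $K_i\subset\mathbb C^{d_i}$, for $i<L$, such that
$$K_i^+:=\{z:\mathrm{dist}_\infty(z,K_i)\le\beta\}\subset\Omega_i .$$
Complex weights $V$ are *safe at $x$* if the forward pass at $V$ has $z_i\in K_i$ for all $i<L$. The pass stops at the first violation.

**Applications.** Dense layers, convolutions, residual connections and attention scores are polynomial maps. For the nonlinearities, fix an overflow threshold $R$.

- For tanh, sigmoid, softplus, SiLU, GELU and softmax, require $|\mathrm{Im}\,z|\le 1/2$ and $|\mathrm{Re}\,z|\le R$ in every coordinate, with $\beta\le1/2$. The softmax denominator has positive real part on $K_i^+$.
- For normalization, the variance $v$ is a polynomial and $\psi(v)=(\epsilon_0+v)^{-1/2}$. Require $\mathrm{Re}\,v\ge0$ and $|v|\le R$, with $\beta\le\epsilon_0/2$.
- A residual stream can be recorded as a layer with identity activation, requiring only $\|z\|_\infty\le R$.

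Transformers with these activations are therefore included.

**Modeling weight noise.** Fix $\sigma_1,\dots,\sigma_L>0$. Let $G$ have independent entries, whose real and imaginary parts in block $i$ are independent $\mathcal N(0,\sigma_i^2)$ variables. Our noise is
$$U=rG,\qquad r\text{ uniform on }[1,2]\text{ and independent of }G .$$
Define $\tilde\ell(V;x,y)=\min\{\ell(\mathrm{Re}f_V(x),y),C\}$ if $V$ is safe at $x$, and $\tilde\ell(V;x,y)=C$ otherwise. The *perturbed loss at level $q$* is the quantile
$$\ell_q(W;x,y)=\min\{t\ge0:\ \Pr[\tilde\ell(W+U;x,y)>t]\le q\}.$$
We write $\hat{\mathcal L}_q(W)$ for its average over the training set.

We also need one crude size parameter. Put $R_0=4(\sum_ip_i\sigma_i^2)^{1/2}$. Choose $M\ge1$ so that every $K_i$ lies in $\{\|z\|_\infty\le M\}$ and
$$\|P_i(V,x,h_1,\dots,h_{i-1})\|_\infty\le M \tag{1}$$
for all $i\le L$, all $x\in\mathcal X$, all $h_j\in\psi_j(K_j^+)$, and all complex $V$ within Frobenius distance $R_0$ of $\mathcal W$. Condition (1) concerns one layer at a time. In the applications above, $M$ is polynomial in the network size, $R$, $1/\epsilon_0$, the noise levels, and the input and weight norms. Only $\log M$ will appear.

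## 4 Our Proposed Approach

We first state the generalization bound and the inequality behind it. We then give conditions on the real network that control the perturbed loss.

### 4.1 Fine-tuning and complex noise

Fix $0<\varepsilon\le\min\{\beta,C\}$, and set
$$N=\lceil\log_2(6M/\varepsilon)\rceil,\qquad \Lambda=64LN,\qquad q=\Big(\frac{\varepsilon}{C\Lambda}\Big)^2 .$$
All parameters are chosen before the sample is drawn.

**Theorem 4.1 (Deterministic PAC-Bayes bound).** *Consider an analytic network and a loss as in Section 3, and let*
$$\Delta(W)=\frac1n\Big(2\sum_{i=1}^L\frac{\|W_i-W_i^{(s)}\|_F^2}{\sigma_i^2}+\ln\frac{2\sqrt n}{\delta}\Big).$$
*With probability at least $1-\delta$, every $W\in\mathcal W$ satisfies both*
$$\mathcal L(W)\le\hat{\mathcal L}_q(W)+3\varepsilon+C\sqrt{\Delta(W)/2} \tag{2}$$
*and $\mathcal L(W)\le2\hat{\mathcal L}_q(W)+4\varepsilon+2C\Delta(W)$.*

*Relation to prior works.* The bound for a network with real Gaussian noise contains the divergence $\sum_i\|W_i-W_i^{(s)}\|_F^2/(2\sigma_i^2)$. Theorem 4.1 certifies the unperturbed network with four times this quantity. Unlike in Li and Zhang (2021), the noise may be as large as the training set tolerates.

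To first order, $\mathrm{Re}f_{W+U}-f_W$ equals $\langle\nabla f_W,\mathrm{Re}\,U\rangle$, which is the response to real noise. If the responses have Gaussian tails, passing to the quantile costs a factor of order $\sqrt{\log(1/q)}$ in the noise level. Note that $\log(1/q)$ is logarithmic in $L$ and doubly logarithmic in $M$.

The main step is the following inequality, which involves no data.

**Theorem 4.2 (Comparison with the perturbed network).** *In the same setting, for every $W\in\mathcal W$ and every $(x,y)$,*
$$\Pr\Big[\,W+U\text{ is unsafe at }x,\ \text{ or }\ \ell(\mathrm{Re}f_{W+U}(x),y)>\ell(f_W(x),y)-\varepsilon\,\Big]\ \ge\ \frac1\Lambda .$$

For example, take the margin loss with $\varepsilon\le\gamma$. The test error of $f_W$ is then at most $\Lambda$ times the probability that the perturbed network is unsafe or has margin below $\gamma$. This extends the factor $2$ for linear classifiers to deep networks. A second argument moves the factor $\Lambda$ into the quantile level. Both proofs are in Appendix A.

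**Computing the bound.** For each training example, draw $\lceil q^{-1}\ln(n/\delta)\rceil$ perturbations and record the largest value of $\tilde\ell$. Each draw is at least $\ell_q$ with probability at least $q$. Hence the average of the recorded values is at least $\hat{\mathcal L}_q(W)$, except with probability $\delta$. This takes polynomially many forward passes, though our constants are large.

### 4.2 Fine-tuning and real measurements

Now consider a feedforward network, $z_i=W_ih_{i-1}$, with all dimensions at most $H$. Assume $\|x\|_2\le C_1$ and $\|W_i^{(s)}\|_2+D_i\le B$. The activation $\psi$ acts coordinatewise and is holomorphic near the strip $|\mathrm{Im}\,z|\le1$. On this strip, assume $|\psi'|,|\psi''|\le\kappa$ for some $\kappa\ge1$. Tanh, sigmoid, softplus, SiLU and GELU all qualify.

Fix $\gamma\in(0,1]$, and let $\mathrm{err}(W)$ be the test classification error. Constants below depend only on $\psi$.

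**Training-set Jacobians.** Fix $J\ge1$ and $A\ge\sqrt H$. Call an example *regular* for $W$ if its margin is at least $\gamma$, if $\|h_i\|_2\le A$ for $0\le i<L$, and if every product of consecutive factors in
$$W_L\,\mathrm{diag}(\psi'(z_{L-1}))\,W_{L-1}\cdots\mathrm{diag}(\psi'(z_1))\,W_1$$
has spectral norm at most $J$.

**Corollary 4.3.** *With probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*
$$\mathrm{err}(W)\le\hat p+\tilde O\Bigg(\frac{1+JA(\gamma^{-1}+LJ)\sqrt{L\sum_iD_i^2}}{\sqrt n}\Bigg),$$
*where $\hat p$ is the fraction of training examples that are not regular. The notation $\tilde O$ hides logarithms of the parameters.*

The bound of Li and Zhang (2021) contains $C_1\sqrt H$ times a product of spectral norms. Here training-set Jacobians replace that product, and $A$ replaces $C_1\sqrt H$. Suppose inputs and activations have entries of order one, so that $C_1$ and $A$ are of order $\sqrt H$. For fixed $L$, $J$ and $\gamma$, the required sample size then drops by a factor of $H$, up to logarithms. Daniely and Granot (2019) obtain this saving from worst-case norms at fixed depth. Corollary 4.3 obtains it from the training set, with polynomial dependence on depth.

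**Real Gaussian noise.** Fix $R\ge1$ and $\sigma\in(0,1]$. Let $m=\lceil c\ln(2nLHR(1+C_1)(1+B)/\gamma)\rceil$, for a sufficiently large constant $c$. Call an example *steady* for $W$ if its margin is at least $\gamma$ and the following holds for each $s\in[0,\sigma]$. After real $\mathcal N(0,s^2)$ noise is added to every weight, $\max_{i\le L}\|z_i\|_\infty\le R$ with probability at least $1-1/(2nL^3m^4)$.

**Corollary 4.4.** *With probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*
$$\mathrm{err}(W)\le\hat p+O\Bigg(\frac{(720Rm^3)^L}{\gamma}\sqrt{\frac{\sum_iD_i^2}{\sigma^2n}}+\sqrt{\frac{\ln(n/\delta)}{n}}\Bigg),$$
*where $\hat p$ is the fraction of training examples that are not steady.*

At fixed depth, real noise therefore suffices, with only polylogarithmic dependence on width and norms. Both corollaries are proved in Appendix B.

## 5 Ablation Studies

We now remove each of our two changes to the perturbed loss and show that the bound fails. The proofs are in Appendix C.

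**Replacing complex noise by real noise.**

**Proposition 5.1.** *For all $L\ge8$ and all $n$, there are a data distribution and a pre-trained $L$-layer tanh network, with a quadratic readout and weights at most $5$, with the following property. For every sample of size $n$, some weights $W$ satisfy:*

1. *$\sum_i\|W_i-W_i^{(s)}\|_F^2\le n2^{-L}$.*
2. *On each training example and at each real noise level $s\in[0,1/L]$, the perturbed margin is at least $1$ except with probability $2^{4-L/2}$. All pre-activations are at most $6$ in absolute value except with probability $2Le^{-L^2/2}$.*
3. *The test error is at least $1/2$.*

Take $n=L$ large and $\sigma=1/(2L)$. The real perturbed margin loss vanishes at our quantile level, and the squared distance divided by $\sigma^2n$ is at most $4L^22^{-L}$. A real-noise version of (2) must therefore multiply this ratio by $\Omega(2^L/L^2)$.

**Using a less extreme quantile.**

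**Proposition 5.2.** *For every $L\ge4$, there is an $L$-layer analytic network with activation $1/z$, $\beta=1/4$, $M=O(L)$, and the following property. Its loss at $W=W^{(s)}$ is $1/2$ on every example. Yet $W+U$ is safe and has zero loss, except with probability $65\ln L/L$.*

Thus $\Lambda$ in Theorem 4.2 cannot be replaced by $o(L/\log L)$. Likewise, Theorem 4.1 is false with $q=65\ln L/L$.

## 6 Conclusion

For analytic networks, distance and noise stability on the training set certify the fine-tuned network itself, once stability is measured by an upper quantile under complex noise. The complexity term is that of the stochastic network up to a constant, whereas real noise forces a factor exponential in the depth.

Our results do not cover ReLU or max-pooling. We have not evaluated the bound numerically and do not claim that it is non-vacuous on current models. The best quantile level lies between roughly $L^{-2}$ and $L^{-1}$ and remains open.

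## Appendix A. Proofs of Theorems 4.1 and 4.2

**Background.** We use two known results.

**Theorem A.1 (Maurer, 2004).** *Let $n\ge8$. Fix a prior $\pi$ and a loss with values in $[0,1]$, both independent of the sample. With probability at least $1-\delta$, every posterior $\mu$ satisfies*
$$\mathrm{kl}(\hat a\,\|\,a)\le\frac{\mathrm{KL}(\mu\|\pi)+\ln(2\sqrt n/\delta)}{n}.$$
*Here $\hat a$ and $a$ are the training and test losses averaged over $\mu$, and $\mathrm{kl}$ is the Bernoulli divergence.*

Suppose the right side equals $\Delta$. Pinsker's inequality gives $a\le\hat a+\sqrt{\Delta/2}$. The inequality $\mathrm{kl}(\hat a\|a)\ge(a-\hat a)^2/(2a)$, valid for $a>\hat a$, gives $a\le2\hat a+2\Delta$.

**Theorem A.2 (Borell, 1982; see Mossel et al., 2006).** *Let $X,Y$ be jointly Gaussian standard vectors with $\mathbb E[XY^\top]=\rho I$, where $0\le\rho\le1/2$. For all measurable sets $S,S'$,*
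$$\Pr[X\in S,\ Y\in S']\ge\Pr[X\in S]^2\,\Pr[Y\in S']^2 .$$

This is two-function reverse hypercontractivity with both exponents equal to $1/2$.

Our first step is elementary.

**Lemma A.3 (Halving).** *Let $z$ be a vector-valued function, holomorphic near the disc $|\zeta|\le r$, where $0<r\le2$. Let $u=\phi\circ z$ with $\phi\ge0$ convex. Suppose $u$ vanishes on the circle $|\zeta|=r$ outside a fraction $b>0$ of that circle. Then $u(\zeta)\le\frac12\max_{|\xi|\le r}u(\xi)$ whenever $|\zeta|\le r-8b$.*

*Proof.* By Poisson's formula, $z(\zeta)$ is an average of the boundary values of $z$. The averaging density, relative to the uniform measure, is at most $(r+|\zeta|)/(r-|\zeta|)\le1/(2b)$. By Jensen's inequality, $u(\zeta)$ is at most the same average of $u$. Only a fraction $b$ of the circle contributes. ∎

**Proof of Theorem 4.2.** Call complex weights *bad* if they satisfy the event in the theorem. Suppose, for a contradiction, that $W+U$ is bad with probability less than $1/\Lambda$.

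*Step 1: choosing a complex line.* Let $b_G(r)$ be the fraction of angles $\theta$ for which $W+re^{\mathrm i\theta}G$ is bad. Since $e^{\mathrm i\theta}G$ has the same law as $G$,
$$\mathbb E\int_1^2b_G(r)\,dr<\frac1\Lambda .$$
We have $\mathbb E\|G\|_F^2=R_0^2/8$, so $\|G\|_F\le R_0/2$ with probability at least $1/2$. We can therefore fix one $G$ with
$$\|G\|_F\le R_0/2\qquad\text{and}\qquad\int_1^2b_G(r)\,dr<\frac2\Lambda .$$
From now on, $z_i(\zeta)$ denotes the pre-activation at weights $W+\zeta G$. For $|\zeta|\le2$, these weights are within distance $R_0$ of $\mathcal W$.

*Step 2: choosing circles.* Put $b=4/\Lambda$, so that $8b=1/(2LN)$. By Markov's inequality, the set $S=\{r\in[1,2]:b_G(r)\le b\}$ has length greater than $1/2$. An arithmetic progression with step $8b$ and uniformly random offset meets $S$ in $|S|/(8b)>LN$ points on average. Hence there are radii
$$r_1>r_2>\dots>r_{LN}\quad\text{in }S$$
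with consecutive gaps at least $8b$. Set $r_{LN+1}=0$. This last gap is also at least $8b$. Write $\mathbb D_j=\{|\zeta|\le r_j\}$.

*Step 3: passing through the layers.* We prove the following by induction on $i=1,\dots,L$.

> The functions $z_1,\dots,z_i$ are holomorphic near $\mathbb D_{(i-1)N+1}$, and $z_j\in K_j^+$ on this disc for all $j<i$.

For $i=1$, this holds because $z_1$ is a polynomial in $\zeta$. Assume it for some $i<L$. By (1), $\|z_i\|_\infty\le M$ on the disc. Hence
$$u_i(\zeta)=\mathrm{dist}_\infty(z_i(\zeta),K_i)\le2M .$$
Distance to a convex set is a convex function. Moreover, $u_i(\zeta)=0$ whenever $W+\zeta G$ is not bad. Lemma A.3 thus applies on each of the circles with radii $r_{(i-1)N+1},\dots,r_{iN}$. After these $N$ halvings,
$$u_i\le2M\,2^{-N}\le\beta\quad\text{on }\mathbb D_{iN+1}.$$
So $z_i$ maps this disc into $K_i^+\subset\Omega_i$. It follows that $h_i$, and hence $z_{i+1}$, is holomorphic near it. This completes the induction.

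*Step 4: the output.* On $\mathbb D_{(L-1)N+1}$, the function $z_L$ is holomorphic and bounded by $M$, and $z_L(0)=f_W(x)$. Define
$$u_L(\zeta)=\big(\ell(\mathrm{Re}\,z_L(\zeta),y)-\ell(f_W(x),y)+\varepsilon\big)_+ .$$
This is a nonnegative convex function of $z_L(\zeta)$. It is at most $4M+\varepsilon\le5M$, and it vanishes whenever $W+\zeta G$ is not bad. Applying Lemma A.3 on the last $N$ circles gives
$$u_L(0)\le5M\,2^{-N}<\varepsilon .$$
But $u_L(0)=\varepsilon$ by definition, a contradiction. ∎

**Proof of Theorem 4.1.** We split the noise in two. One part defines the posterior, and the other is absorbed into the loss.

Let $G',G''$ be independent copies of $G$, independent of $r$, and put
$$V=W+\tfrac12G',\qquad U'=\sqrt{r^2-\tfrac14}\;G'' .$$
Then $V+U'$ has the law of $W+U$. For an example $(x,y)$ and complex weights $v$, define
$$F_t(v)=\Pr_{U'}\big[\tilde\ell(v+U';x,y)>t\big],\qquad g(v;x,y)=\min\{t\ge0:F_t(v)\le\alpha\},\qquad\alpha=\frac{\varepsilon}{C\Lambda^2}.$$
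The function $g$ takes values in $[0,C]$ and does not depend on $W$. Since $F_t$ is nonincreasing and right-continuous in $t$, for $t\ge0$ we have $g(v)\le t$ exactly when $F_t(v)\le\alpha$. We claim that
$$\min\{\ell(f_W(x),y),C\}-2\varepsilon\ \le\ \mathbb E\,g(V;x,y)\ \le\ \ell_q(W;x,y)+\varepsilon. \tag{3}$$

For the upper bound, take $t=\ell_q(W;x,y)$. Then $\mathbb EF_t(V)\le q$, so Markov's inequality gives $\Pr[g(V)>t]\le q/\alpha=\varepsilon/C$. Thus $\mathbb Eg(V)\le t+\varepsilon$.

For the lower bound, take $t=\min\{\ell(f_W(x),y),C\}-\varepsilon$. We may assume $t\ge0$. Let $E$ be the event $\tilde\ell(V+U';x,y)>t$. Theorem 4.2 gives $\Pr[E]\ge1/\Lambda$. Let $a=\Pr[F_t(V)\le\alpha]$.

Given $r$, rescale each block by $1/\sigma_i$. The vectors $G'$ and $(G'/2+U')/r$ are then standard Gaussian, with correlation $1/(2r)\le1/2$. Theorem A.2 and Jensen's inequality give
$$\alpha a\ \ge\ \Pr\big[F_t(V)\le\alpha,\ E\big]\ \ge\ a^2\,\mathbb E_r\big[\Pr[E\mid r]^2\big]\ \ge\ \frac{a^2}{\Lambda^2}.$$
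So $a\le\alpha\Lambda^2=\varepsilon/C$, and $\mathbb Eg(V)\ge t(1-a)\ge t-\varepsilon$. This proves (3).

Finally, apply Theorem A.1 to the loss $g/C$. Let $\pi$ be the law of $W^{(s)}+G'/2$ and $\mu$ the law of $W+G'/2$. Then
$$\mathrm{KL}(\mu\|\pi)=2\sum_i\frac{\|W_i-W_i^{(s)}\|_F^2}{\sigma_i^2}.$$
Using the left side of (3) on test examples and the right side on training examples gives both bounds. ∎

## Appendix B. Proofs of the Corollaries

### B.1 A margin form of Theorem 4.1

Work in the setting of Section 4.2, with $R\ge1$ and a common complex noise level $\sigma_0\le1$. Take $\beta=1/2$, and let $K_i$ require $|\mathrm{Re}\,z|\le R+1$ and $|\mathrm{Im}\,z|\le1/2$ in each coordinate. Since $R_0\le4H\sqrt L$, we may take
$$M=R+2+\big(B+4H\sqrt L\big)\max\big\{C_1,\ \sqrt H\,\big(|\psi(0)|+\kappa(R+2)\big)\big\}. \tag{4}$$
Use $\ell=(\gamma/2-\mathrm{mar})_+$, $C=\gamma/2$ and $\varepsilon=C/\sqrt n$. Then $q=1/(n\Lambda^2)$, which does not depend on $\sigma_0$.

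Call an example *certified* if it meets three conditions:

- its margin is at least $\gamma$;
- $\|z_i\|_\infty\le R$ for all $i<L$;
- with probability at least $1-q$, the noise moves every coordinate of $z_1,\dots,z_L$ by at most $\gamma/4$.

A certified example has $\ell_q=0$. Also, $\mathcal L(W)\ge C\,\mathrm{err}(W)$. Let $\hat p$ be the fraction of uncertified training examples. Dividing (2) by $C$ gives
$$\mathrm{err}(W)\le\hat p+\frac3{\sqrt n}+\sqrt{\frac{\sum_iD_i^2/\sigma_0^2+\ln(2\sqrt n/\delta)}{n}} . \tag{5}$$

### B.2 Proof of Corollary 4.3

Take $R=JA$, and set
$$\rho=\min\Big\{\frac\gamma4,\frac1{2\kappa LJ}\Big\},\qquad s=\sqrt{2\ln(8LH/q)},\qquad\sigma_0=\frac{\rho}{16s\sqrt L\,JA}.$$
By (5), it suffices to show that a regular example is certified. Its pre-activations are at most $JA$, so only the third condition needs proof.

Let $\mathcal O$ be the open set of complex $V$ with $\|V_i-W_i\|_2<\rho$ and $\|z_i(V)-z_i(W)\|_\infty<\rho$ for all $i\le L$. Every $z_i$ is holomorphic near the closure of $\mathcal O$.

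On $\mathcal O$, each Jacobian $\partial z_i/\partial z_j$ is a product of at most $2L$ factors, each within $\kappa\rho$ of its value at $W$. Expand this product. A term with $k$ difference factors contains at most $k+1$ runs of unperturbed factors. Therefore
$$\|\partial z_i/\partial z_j\|_2\le J(1+\kappa\rho J)^{2L}\le eJ .$$
Also, $\|h_j(V)\|_2\le A+\kappa\rho\sqrt H\le2A$. The gradient of any coordinate of any $z_i$, with respect to all weights, thus has squared norm at most $4e^2LJ^2A^2\le30LJ^2A^2$.

Let $Z_t$ be a Brownian motion in the complex weights, with standard real and imaginary parts. Then $U$ has the law of $Z_{r^2\sigma_0^2}$. We bound the probability that $W+Z_t$ leaves $\mathcal O$ by time $4\sigma_0^2$.

The real and imaginary parts of a holomorphic function are harmonic. Stopped at the exit time, those of each coordinate are therefore martingales. Their quadratic variation is at most $v=120LJ^2A^2\sigma_0^2$. By the exponential martingale inequality, one of them moves by $\rho/\sqrt2$ with probability at most
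$$4LH\,e^{-\rho^2/(4v)}\le4LH\,e^{-s^2/2}=q/2 .$$

A standard real Gaussian matrix with dimensions at most $H$ has norm above $2\sqrt H+s$ with probability at most $e^{-s^2/2}$. We have $2\sigma_0(2\sqrt H+s)<\rho/2$. By Lévy's maximal inequality, the real or imaginary part of some block of $Z_t$ reaches norm $\rho/2$ with probability at most $4Le^{-s^2/2}\le q/2$.

Leaving $\mathcal O$ requires one of these two events, so the example is certified. ∎

### B.3 Proof of Corollary 4.4

Let $\Gamma\subset[-1,1]$ be the $m$ zeros of the Chebyshev polynomial $T_m$.

**Lemma B.1.** *Let $g$ be holomorphic near $\{s\in\mathbb C^2:\|s\|_\infty\le2\}$, with $|g|\le2M'$ there and $g(0)=0$. Suppose $2^m\ge16M'$ and $|g|\le2R$ on $\Gamma^2$, where $R\ge1$. Then $|g(s)|\le90Rm^3\|s\|_\infty$ for $\|s\|_\infty\le1/m$.*

*Proof.* Let $Q$ be the Taylor polynomial of $g$ with degree below $m$ in each variable. Cauchy's estimates give $|g-Q|\le16M'2^{-m}\le1$ for $\|s\|_\infty\le1$. Hence $|Q|\le3R$ on $\Gamma^2$.

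By discrete orthogonality, each coefficient of $Q$ in the basis $T_a(s_1)T_b(s_2)$ is at most $12R$ in modulus. For $a<m$ and complex $|w|\le1/m$,
$$|T_a(w)|\le\big(|w|+\sqrt{1+|w|^2}\big)^a\le e .$$
So $|g|\le12e^2Rm^2+1\le90Rm^2$ for $\|s\|_\infty\le1/m$. The Schwarz lemma, applied on complex lines through the origin, finishes the proof. ∎

Put $\lambda=1/(720Rm^3)$, $t_i=\sigma\lambda^{i-1}/2$ and $\sigma_0=\gamma t_{L+1}$. By (5), it suffices to show that a steady example is certified. Taking $s=0$ in the definition of steadiness shows that its pre-activations are at most $R$.

Let $M'=M/\sqrt q$. If the constant $c$ is large enough, then $Lm\ge\Lambda$ and $2^m\ge16M'$. Let $G_1,G_2$ be independent standard real Gaussian weights, and write $z_i(s)=z_i(W+s_1G_1+s_2G_2)$ for $s\in\mathbb C^2$. Consider two events.

- $\|G_1\|_F+\|G_2\|_F\le4H\sqrt{L/q}$. By Markov's inequality, this fails with probability at most $q/2$.
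- $\|z_i(s)\|_\infty\le R$ for all $i\le L$ and all $s\in t_i\Gamma^2$. Each such $s$ gives real noise of level at most $\sigma$. So this fails with probability at most $Lm^2/(2nL^3m^4)\le q/2$.

Assume both events hold. We show by induction that $z_i$ is holomorphic near, and bounded by $M'$ on, the set $\|s\|_\infty\le2t_i$. For $i=1$, this follows from the first event and the calculation behind (4).

Given the claim for $i$, apply Lemma B.1 to each coordinate of $z_i(t_is)-z_i(0)$. This yields
$$\|z_i(s)-z_i(0)\|_\infty\le\frac{\|s\|_\infty}{8t_{i+1}}\qquad\text{for }\|s\|_\infty\le2t_{i+1}. \tag{6}$$
The right side is at most $1/4$. If $i<L$, then $z_i(s)\in K_i$ on this set, and the claim for $i+1$ follows as in (4).

The complex noise corresponds to $s=(r\sigma_0,\mathrm i\,r\sigma_0)$, for which $\|s\|_\infty\le2\gamma t_{L+1}$. By (6), every coordinate moves by at most $\gamma/4$. ∎

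## Appendix C. Proofs for Section 5

**Proof of Proposition 5.1.** Let $x$ be uniform on the standard basis of $\mathbb R^{2n}$. Give every input the positive label, so that the margin is the scalar output. The network is
$$z_1=\langle w,x\rangle,\qquad z_i=a_ih_{i-1}\ \ (2\le i<L),\qquad h_i=\tanh z_i,\qquad f=4h_{L-1}^2-2 .$$
The pre-trained weights are $w=0$ and $a_i=5$. Fine-tuning sets $w_j=\tau:=2^{-L/2}$ for each sampled index $j$ and changes nothing else. This gives item 1. At least half the inputs are unsampled and have output $-2$, which gives item 3.

Fix a training example. Only $L-1$ weights affect it. Except with probability $2Le^{-L^2/2}\le2^{3-L/2}$, each of them moves by at most $1$. All pre-activations are then at most $6$ in absolute value.

By concavity, $\tanh t\ge\min\{t/2,\,0.9\}$ for $t\ge0$. Since every perturbed $a_i$ is at least $4$,
$$|h_{L-1}|\ge\min\{2^{L-3}|z_1|,\ 0.9\}.$$
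So $f\ge1$ whenever $|z_1|\ge b:=2^{3-L}$. Note that $b\le\tau/2$, which settles the case $s=0$.

For $s>0$, we have $z_1\sim\mathcal N(\tau,s^2)$. A Gaussian density at distance $t$ from its mean is at most $1/(t\sqrt{2\pi e})$, whatever the variance. Therefore
$$\Pr[|z_1|<b]\le\frac{4b}{\tau\sqrt{2\pi e}}\le2^{3-L/2}.$$
Adding the two failure probabilities gives item 2. ∎

**Proof of Proposition 5.2.** There is one weight $w$, with $\mathcal W=\{0\}$ and noise level $1$. Put $a=\sqrt{8\ln L}/(L-2)$ and $t=w/a$. Let $\psi(z)=1/z$ on the right half-plane, and set
$$z_1=L-1-t,\qquad z_2=1-h_1,\qquad z_{i+1}=2-h_i\quad(2\le i<L).$$
By induction,
$$z_i=1-\frac1{L+1-i-t}\qquad(2\le i\le L).$$
Take $K_1=\{|z-(L-1)|\le L-2\}$, and $K_i=\{|z-1|\le1/2\}$ for $2\le i<L$. Then $\beta=1/4$ and $M=O(L)$ are admissible. Use the loss $\ell(z)=(1/2-z)_+$. At $w=0$ the output is $0$, so the loss is $1/2$.

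Suppose $|t|\le L-2$ and $t$ is at distance at least $2$ from each of $1,\dots,L-1$. Then the pass is safe and $\mathrm{Re}\,z_L\ge1/2$, so the loss is zero.

For $w=U$, the first condition fails with probability at most $e^{-(L-2)^2a^2/8}=1/L$. The second fails on a set of $w$ of area at most $4\pi La^2$. The density of $U$ is at most $1/(2\pi)$, so this set has probability at most $2La^2\le64\ln L/L$. The total is at most $65\ln L/L$. ∎
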